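\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algpseudocode}

\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newenvironment{proof}{\par\noindent{\itshape Proof.}}{\hfill$\square$\par\medskip}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ord}{ord}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cW}{\mathcal{W}}

\begin{document}

\title{Topological Clusters in Multi-Agent Networks with Shared Gains: Analysis and Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider single-integrator networks with positive weights over a directed graph, in which several edges leaving the same node may share one unknown gain in known proportions. We prove that the maximal sets of nodes that agree in steady state for all gains are the maximal sets for which the rank of the incoming cut plus the number of leader components equals one. The theorem of Ma, Lee, Moore, Ahn, and Oh on topological clusters is the case of one gain per edge. Our condition follows from a min-cut formula for the generic dimension of the steady states on an arbitrary node set. At any nominal gains, we also determine the exact order at which two nodes separate under a perturbation, and we give sharp bounds on this order. With one gain per edge, it equals the least number of weights that must be changed to separate the nodes. Finally, we characterize the clusters that persist under arbitrary bounded switching of the gains, and we compute the topological clusters and all orders in polynomial time.
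\end{abstract}

\section{Introduction}
When a directed consensus network has no spanning tree, its agents typically settle into groups with different limits. Such behavior has been studied under switching, delays, heterogeneous dynamics, and external inputs \cite{yu,xia,han}. The authors of \cite{monaco} have related the groups to almost equitable partitions when the weights are given. The authors of \cite{ma} have introduced topological clusters, the maximal sets of nodes that agree in steady state for all positive weights. By \cite[Theorem 3.1]{ma}, these are the maximal sets $\cS$ with the following two properties:
\begin{enumerate}
\item[(C1)] the subgraph induced by $\cS$ has a spanning tree;
\item[(C2)] the edges entering $\cS$, if any, all end at one root of that subgraph.
\end{enumerate}

Related results are known in other fields. The authors of \cite{engelen} have shown that weight-independent equality of reachability probabilities is decidable in polynomial time for Markov chains with one parameter per transition. The authors of \cite{fatmi} have recently characterized weight-independent language equivalence of labelled Markov chains. In \cite{llw,cheriyan}, the dimension of the equilibrium of a generically weighted graph has been related to disjoint paths.

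These characterizations let every weight vary on its own. In many networks, however, the weights are tied. An agent may carry one weight that applies to all of its listeners, as in \cite{blondel}, or one unknown transmit gain may scale all links of a broadcast. Then neither (C1) nor (C2) is necessary. Moreover, even for independent weights, (C1) and (C2) do not tell how firmly the other clusters of a given network hold together, or which clusters persist when the weights change in time.

The contributions of this paper are the following. First, we allow any edges with a common starting node to share a gain. For every node set, we express the generic dimension of its steady states as a minimum cut rank (\textbf{Theorem \ref{thm_rank}}). This yields a necessary and sufficient condition for topological clusters that contains the theorem of \cite{ma} (\textbf{Theorem \ref{thm_main}}). Second, we make the necessity part quantitative: at any nominal gains, we find the exact order at which two nodes separate, and we bound it sharply (\textbf{Theorems \ref{thm_order}} and \textbf{\ref{thm_bounds}}). This strengthens the theorem of \cite{ma} in its own setting as well. Third, we characterize the clusters that persist under switching gains (\textbf{Theorem \ref{thm_switch}}). Finally, we give a deterministic polynomial-time algorithm for the topological clusters and the orders.

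Minimum cut ranks are known to govern linear relay networks \cite{adt,kim}. Those results do not apply directly here, because a shared gain also appears on the diagonal of the Laplacian, once for each receiver. We remove this dependence by a rescaling in the manner of Doob's $h$-transform and then apply a theorem of Rado \cite{rado}.

Section~\ref{sec_pre} describes the model. Section~\ref{sec_clusters} contains the analysis and Section~\ref{sec_alg} the algorithm. Section~\ref{sec_ex} compares the results with \cite{ma} and proves that the bounds are attained. Section~\ref{sec_con} concludes.

\section{Preliminaries}\label{sec_pre}
We write $e_i$ for a unit vector and $\mathbf{1}$ for a vector of ones. For an index set $\cS$, $M_{\cS}$ consists of the rows of $M$ in $\cS$, and $M_{\cS\cS}$ is the principal submatrix.

Let $\cV=\{1,\ldots,N\}$ be the node set. The nodes interact through $q$ \emph{channels}. Channel $c$ has a sender $s(c)\in\cV$, a known nonnegative \emph{profile} $b_c=[b_{ic}]\in\mathbb{R}^N$ with $b_{s(c)c}=0$, and an unknown \emph{gain} $w_c>0$. A node may send any number of channels. Put $B=[b_1\cdots b_q]$. The weight matrix $A(w)$ has entries
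\begin{align*}
a_{ij}=\sum_{c:\,s(c)=j}b_{ic}w_c .
\end{align*}
The graph $\cG$ has the edge $(j,i)$, and $j$ is a neighbor of $i$, when $a_{ij}>0$. This does not depend on $w$. With the Laplacian $L(w)=\operatorname{diag}(A(w)\mathbf{1})-A(w)$, the network is $\dot x=-L(w)x$, that is,
\begin{align}\label{eq_net}
\dot x_i=\sum_c b_{ic}w_c\,(x_{s(c)}-x_i).
\end{align}
Two cases are of particular interest:
\begin{itemize}
\item \emph{Independent weights.} Each edge $(j,i)$ is a channel with sender $j$ and profile $e_i$. This is the model of \cite{ma}.
\item \emph{Node gains.} Each node sends one channel with a $0$--$1$ profile, so that $a_{ij}=w_j$ on every edge $(j,i)$.
\end{itemize}

Following \cite{ma}, a strongly connected component without incoming edges is called leader-like (an LSCC). A node without neighbors, or leader, counts as an LSCC. Let $m$ be the number of LSCCs, and let $\cF$ be the set of nodes that lie in none of them. Every node can be reached from an LSCC. For $\cS\subseteq\cV$, let $\lambda(\cS)$ be the number of LSCCs contained in $\cS$. An \emph{entry node} of $\cS$ is a node of $\cS$ with a neighbor outside $\cS$. We use three known results.

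\begin{lemma}[see \cite{caughman}]\label{lem_kernel}
For every $w>0$, the following holds:
\begin{itemize}
\item Every solution of \eqref{eq_net} converges to a point of $\ker L(w)$.
\item Vectors in $\ker L(w)$ are constant on each LSCC. For each $u\in\mathbb{R}^m$, exactly one of them takes the values $u$ on the LSCCs. It equals $H(w)u$, where $H(w)\ge0$ and $H(w)\mathbf{1}=\mathbf{1}$.
\item $\dim\ker L_{\cS\cS}=\lambda(\cS)$. If $\lambda(\cS)=0$, then $L_{\cS\cS}^{-1}\ge0$.
\end{itemize}
\end{lemma}
The dimension in the last item follows from the second item on replacing $\cV\backslash\cS$ by one leader with value zero. The sign statement holds for every nonsingular M-matrix. We denote the $i$th row of $H(w)$ by $h_i(w)$. Since $L_{\cF\cF}$ is invertible, $h_i$ is rational in $w$ and has no pole at any $w>0$.

\begin{lemma}[Rado's theorem, defect form \cite{rado,oxley}]\label{lem_rado}
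Let $U_j$, $j\in\cI$, be finitely many subspaces of $\mathbb{R}^n$. The largest rank of a family $(v_j)_{j\in\cI}$ with $v_j\in U_j$ is
\begin{align*}
\min_{\cJ\subseteq\cI}\Big(|\cI|-|\cJ|+\dim\sum_{j\in\cJ}U_j\Big).
\end{align*}
\end{lemma}

\begin{lemma}[\cite{moreau}]\label{lem_moreau}
Suppose that a fixed graph has a spanning tree and that its edge weights are piecewise constant in time and lie between two positive constants. Then all states of $\dot x=-L(t)x$ converge to a common constant, uniformly exponentially.
\end{lemma}

\section{Clusters in Consensus Networks with Shared Gains}\label{sec_clusters}
We begin with the steady states of an arbitrary node set and obtain the topological clusters from them. We then turn to perturbed and switching gains.

\subsection{Steady states and cut ranks}
\begin{definition}[Cut rank]
For $\cS\subseteq\cV$, let $\partial\cS=\{c:s(c)\notin\cS\}$. The cut matrix and the cut rank of $\cS$ are
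\begin{align*}
K(\cS)=[b_{ic}]_{i\in\cS,\,c\in\partial\cS},\qquad
\rho(\cS)=\lambda(\cS)+\rank K(\cS).
\end{align*}
\end{definition}

Neither depends on the gains. The steady states that can be observed on $\cS$ form a space of dimension $\rank H_{\cS}(w)$, which is given by the following theorem.

\begin{theorem}\label{thm_rank}
For network \eqref{eq_net}, every nonempty $\cS\subseteq\cV$, and every $w>0$,
\begin{align}\label{eq_rank}
\rank H_{\cS}(w)\le\min_{\cS\subseteq\cT\subseteq\cV}\rho(\cT).
\end{align}
Equality holds for all $w>0$ outside the zero set of a nonzero polynomial.
\end{theorem}

\begin{proof}
(Upper bound) If $x\in\ker L(w)$ and $\cT\supseteq\cS$, then
\begin{align}\label{eq_block}
L_{\cT\cT}(w)\,x_{\cT}=K(\cT)\,[w_cx_{s(c)}]_{c\in\partial\cT}.
\end{align}
Thus $x_{\cT}$ lies in the preimage under $L_{\cT\cT}$ of the column space of $K(\cT)$. By \textbf{Lemma \ref{lem_kernel}}, this preimage has dimension at most $\rho(\cT)$.

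(Equality) The minors of $H_{\cS}$ are rational in $w$, so it suffices to find one $w>0$ and one $\cT\supseteq\cS$ with $\rank H_{\cS}(w)=\rho(\cT)$.

Contract each LSCC to a leader, which has a zero row in $B$ and sends all channels of its members. This only merges equal rows of $H$. A set in the contracted network has the same cut rank as its preimage. We may therefore assume that the LSCCs are $m$ leaders.

For $\theta\in\mathbb{R}^q$, let $Q(\theta)=(I-A(\theta))_{\cF}$ and $Z=\ker Q(\theta)$. Suppose that $\theta$ is positive and so small that $A(\theta)$ has spectral radius less than one. Then $\dim Z=m$. If $\chi$ is the indicator vector of the leaders, then
\begin{align*}
p=\sum_{k\ge0}A(\theta)^k\chi
\end{align*}
belongs to $Z$. It is positive because every node can be reached from a leader. Define the gains
\begin{align*}
w_c=\theta_c\,p_{s(c)}>0 .
\end{align*}
For $z\in Z$, put $x_i=z_i/p_i$. For each $i\in\cF$,
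\begin{align*}
&\sum_cb_{ic}w_c(x_{s(c)}-x_i)\\
&\quad=\sum_cb_{ic}\theta_cz_{s(c)}-x_i\sum_cb_{ic}\theta_cp_{s(c)}
=z_i-x_ip_i=0 .
\end{align*}
Comparing dimensions gives $\ker L(w)=\operatorname{diag}(p)^{-1}Z$. Let $\cI=\cV\backslash\cS$, and let $Q'(\theta)$ consist of the columns of $Q(\theta)$ in $\cI$. Then
\begin{align}
\rank H_{\cS}(w)&=m-\dim\{z\in Z:z_{\cS}=0\}\nonumber\\
&=m-|\cI|+\rank Q'(\theta).\label{eq_count}
\end{align}

It remains to choose $\theta$. In this paragraph, all vectors are restricted to the coordinates in $\cF$. For $j\in\cI$, let $U_j$ be spanned by $e_j$ and the profiles $b_c$ with $s(c)=j$. Choose a family
\begin{align*}
v_j=\tau_je_j-\sum_{c:\,s(c)=j}\theta_cb_c\in U_j,\qquad j\in\cI,
\end{align*}
of largest rank. After a small perturbation every $\tau_j$ is nonzero, and after scaling every $\tau_j$ equals one. The $v_j$ are then the columns of $Q'(\theta)$. Since the minors of $Q'$ are polynomials in $\theta$, the same rank is attained at some small positive $\theta$. For $\cJ\subseteq\cI$ and $\cT=\cV\backslash\cJ$, the space $\sum_{j\in\cJ}U_j$ is spanned by the $e_j$ with $j\in\cJ\cap\cF$ and the $b_c$ with $c\in\partial\cT$. As the leaders have zero rows in $B$, its dimension is $|\cJ\cap\cF|+\rank K(\cT)$. By \textbf{Lemma \ref{lem_rado}} and \eqref{eq_count}, some such $\cT$ satisfies
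\begin{align*}
\rank H_{\cS}(w)=m-|\cJ\backslash\cF|+\rank K(\cT)=\rho(\cT).
\end{align*}
\end{proof}

\subsection{Topological clusters}
The following definition is that of \cite{ma} when the weights are independent.

\begin{definition}[Topological cluster]
A topological cluster of \eqref{eq_net} is a maximal set of nodes whose states have a common limit for every constant $w>0$ and every initial state.
\end{definition}

Equivalently, the topological clusters are the classes of the relation ``$h_i(w)=h_j(w)$ for all $w>0$.''

\begin{theorem}\label{thm_main}
For network \eqref{eq_net}, a set $\cS\subseteq\cV$ is a topological cluster if and only if it is maximal among the sets with $\rho(\cS)=1$, that is, among the sets satisfying one of the following:
\begin{enumerate}
\item[(R1)] $\cS$ contains exactly one LSCC and has no entry node;
\item[(R2)] $\cS$ contains no LSCC and $K(\cS)$ has rank one.
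\end{enumerate}
Moreover, the steady states obtained as $w>0$ varies span the whole space of vectors that are constant on each topological cluster.
\end{theorem}

\begin{proof}
The rows of $H(w)$ sum to one. Hence the rows in a nonempty set $\cS$ coincide if and only if $\rank H_{\cS}(w)=1$. By \textbf{Theorem \ref{thm_rank}}, this holds for all $w>0$ if and only if $\cS$ is contained in a set of cut rank one. Passing to maximal sets proves the first assertion.

For the second assertion, choose $w$ at which nodes of different topological clusters have different rows of $H(w)$. This excludes only finitely many proper algebraic sets. Then choose $x\in\ker L(w)$ with distinct values $\xi_1,\ldots,\xi_n$ on the $n$ topological clusters. For small $|\tau|$, let
\begin{align*}
w'_c=w_c(1+\tau x_{s(c)})>0,\qquad x'_i=\frac{1}{1+\tau x_i}.
\end{align*}
We have $w'_c(x'_{s(c)}-x'_i)=-\tau x'_i\,w_c(x_{s(c)}-x_i)$, so $x'\in\ker L(w')$. If $\sum_k\alpha_k/(1+\tau\xi_k)=0$ for all small $\tau$, then $\sum_k\alpha_k\xi_k^r=0$ for all $r\ge0$, and the Vandermonde determinant gives $\alpha=0$. Thus the vectors $x'$ span a space of dimension $n$.
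\end{proof}

\begin{remark}\label{rem_cases}
We record some special cases and a limitation.
\begin{itemize}
\item For independent weights, $\rank K(\cS)$ is the number of entry nodes. Condition (R1) says that $\cS$ has a spanning tree and no entry node. Condition (R2) says that $\cS$ has exactly one entry node and that this node reaches all of $\cS$ within $\cS$. Together they are (C1) and (C2), and we recover \cite[Theorem 3.1]{ma}. In this case \textbf{Theorem \ref{thm_rank}} is a Menger-type formula of the kind found in \cite{llw,cheriyan}.
\item For node gains, $K(\cS)$ is a $0$--$1$ matrix. Condition (R2) then says that $\cS$ contains no LSCC and that \emph{all its entry nodes have the same neighbors outside $\cS$}. There may be any number of entry nodes, and no spanning tree is needed.
\item By the second assertion, every linear relation among steady-state values that holds for all gains and initial states follows from the equalities inside the topological clusters.
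\item The common sender cannot be dropped. Take two leaders with values $0$ and $1$, and let nodes $1,\ldots,4$ listen to the first leader with weight $w_0$. Let nodes $1$ and $2$ listen to the second leader with weights $w_1$ and $w_2$, node $3$ to node $1$ with weight $w_2$, and node $4$ to node $2$ with weight $w_1$. Exactly the nodes $3$ and $4$ converge to $w_1w_2/[(w_0+w_1)(w_0+w_2)]$, although the weights entering $\{3,4\}$ form a matrix of rank two.
\end{itemize}
\end{remark}

\subsection{Splitting of clusters}
Fix arbitrary nominal gains $w^0>0$ and write $L^0=L(w^0)$. Nodes of different topological clusters may agree at $w^0$. We now determine how they separate. For a function $f$ analytic at $w^0$, let $\ord f$ be the lowest total degree in its Taylor series at $w^0$, with $\ord 0=\infty$.

\begin{definition}[Splitting order]
The splitting order of nodes $i$ and $j$ is $\nu(i,j)=\ord(h_i-h_j)$. For $k\ge0$, $\pi_k$ is the partition of $\cV$ into the classes, called cells, of the equivalence relation $\nu(i,j)>k$.
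\end{definition}

If $\nu=\nu(i,j)$ is finite, the largest steady-state difference between $i$ and $j$ over $\|w-w^0\|_\infty\le\varepsilon$ and $\|x(0)\|_\infty\le1$ is $\Theta(\varepsilon^{\nu})$ as $\varepsilon\to0$. The order is infinite exactly when $i$ and $j$ lie in one topological cluster. Thus $\pi_0$ consists of the ordinary clusters at $w^0$, every cell is a union of topological clusters, and the cells of $\pi_k$ are the topological clusters for large $k$.

\begin{lemma}\label{lem_leader}
A cell of $\pi_k$ that meets an LSCC is a topological cluster and has no entry node.
\end{lemma}

\begin{proof}
It suffices to treat $k=0$. On such a cell $\cS$, the rows $h_i(w^0)$ equal one vertex of the probability simplex. The row of a node with neighbors is a convex combination of their rows with positive coefficients. Hence every neighbor of a node in $\cS$ lies in $\cS$. Also, $\cS$ contains exactly one LSCC, so it satisfies (R1) and lies in a topological cluster. Being a union of topological clusters, it is one.
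\end{proof}

Let $R(w)$ be the $N\times N$ matrix with $R_{\cF\cF}=L_{\cF\cF}(w)^{-1}$ and zeros elsewhere, and put $\Gamma=R(w^0)B$. The next theorem shows that this one matrix governs the splitting at every order.

\begin{theorem}\label{thm_order}
For network \eqref{eq_net} and any $w^0>0$, let $i$ and $j$ belong to a cell $\cS$ of $\pi_k$. The following are equivalent:
\begin{enumerate}
\item[(a)] $i$ and $j$ belong to the same cell of $\pi_{k+1}$;
\item[(b)] $\Gamma_{ic}=\Gamma_{jc}$ for every $c\in\partial\cS$.
\end{enumerate}
If $\cS\subseteq\cF$, they are also equivalent to
\begin{enumerate}
\item[(c)] rows $i$ and $j$ of $(L^0_{\cS\cS})^{-1}K(\cS)$ are equal.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose first that $\cS$ meets an LSCC. By \textbf{Lemma \ref{lem_leader}}, (a) holds and no edge enters $\cS$. Let $\cS'=\cS\cap\cF$ and $c\in\partial\cS$. The vector $z=R(w^0)b_c$ satisfies $L^0_{\cS'\cS'}z_{\cS'}=0$. Hence $z_{\cS}=0$, and (b) holds too.

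Now let $\cS\subseteq\cF$. Put $y_v=h_v-h_j$, and let $Y$ have the rows $y_v$. Then $L(w)Y=0$, and $\ord y_v\ge k+1$ if and only if $v\in\cS$. Put $g^T=(e_i-e_j)^TR(w)$ and $g^0=g(w^0)$. With the Kronecker symbol $\delta$,
\begin{align}\label{eq_green}
\sum_{v\in\cF}g_vL_{vl}=\delta_{il}-\delta_{jl},\qquad l\in\cF .
\end{align}
Condition (b) says that $b_c^Tg^0=0$ for all $c\in\partial\cS$.

(a)$\Rightarrow$(b). Differentiate $L(w)H(w)=0$ with respect to $w_c$. Since the rows of $H$ outside $\cF$ are constant, we obtain
\begin{align}\label{eq_der}
\frac{\partial y_i}{\partial w_c}=\sum_{v\in\cF}g_vb_{vc}\,(y_{s(c)}-y_v).
\end{align}
Fix $l\in\cF$, multiply by $w_c$, and sum over the channels sent by $l$. The right side becomes
\begin{align*}
\sum_{v\in\cF}g_va_{vl}(y_l-y_v)=\sum_{v\in\cF}g_vL_{vl}(y_v-y_l).
\end{align*}
Using \eqref{eq_green} and $y_j=0$, we arrive at
\begin{align}\label{eq_key}
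\sum_{v\in\cF}L_{vl}\,(g_vy_v)=\delta_{il}\,y_i+\sum_{c:\,s(c)=l}w_c\frac{\partial y_i}{\partial w_c}.
\end{align}
By (a), $\ord y_i\ge k+2$, so the right side has order at least $k+1$ for every $l\in\cF$. The matrix $L_{\cF\cF}^T$ has an analytic inverse. Therefore $\ord(g_vy_v)\ge k+1$ for every $v\in\cF$. Substituting this into \eqref{eq_der} gives
\begin{align*}
\ord\big((b_c^Tg)\,y_{s(c)}\big)\ge k+1
\end{align*}
for every $c$. If $c\in\partial\cS$, then $\ord y_{s(c)}\le k$, so $b_c^Tg$ vanishes at $w^0$.

(b)$\Rightarrow$(c). For $l\in\cF\backslash\cS$, \eqref{eq_green} and (b) give
\begin{align*}
0=g^0_lL^0_{ll}-\sum_{c:\,s(c)=l}w^0_c\,b_c^Tg^0=g^0_lL^0_{ll}.
\end{align*}
Since $L^0_{ll}>0$, the vector $g^0$ vanishes outside $\cS$. By \eqref{eq_green}, its restriction to $\cS$ is the vector $\gamma$ defined by $\gamma^T=(e_i-e_j)^T(L^0_{\cS\cS})^{-1}$. Hence $\gamma^TK(\cS)=0$, which is (c).

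(c)$\Rightarrow$(a). Apply \eqref{eq_block} with $\cT=\cS$ to the columns of $Y$. From $\gamma^TK(\cS)=0$ we get $\gamma^TL_{\cS\cS}(w)Y_{\cS}=0$. Consequently,
\begin{align*}
y_i=\gamma^TL^0_{\cS\cS}Y_{\cS}=\gamma^T\big(L^0_{\cS\cS}-L_{\cS\cS}(w)\big)Y_{\cS}.
\end{align*}
The matrix in parentheses vanishes at $w^0$, and $\ord Y_{\cS}\ge k+1$. Thus $\ord y_i\ge k+2$.
\end{proof}

The splitting order depends on $w^0$, but it has bounds that depend only on the graph. Let $d_i$ be the length of a shortest path from an LSCC to $i$.

\begin{theorem}\label{thm_bounds}
For network \eqref{eq_net} and any $w^0>0$, let $i$ and $j$ lie in the same cell of $\pi_0$ but in different topological clusters. Then
\begin{align}\label{eq_b1}
\nu(i,j)\le|\cF|-1 .
\end{align}
If the weights are independent, then
\begin{align}\label{eq_b2}
\nu(i,j)\le\min\{d_i,\;d_j,\;|\cF|/2\},
\end{align}
and $\nu(i,j)$ is the least number of edge weights that must be changed to obtain $h_i\ne h_j$. In this case there are $\nu(i,j)$ edges such that changing exactly their weights, to any other positive values, gives $h_i\neq h_j$.
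\end{theorem}

\begin{proof}
Put $\nu=\nu(i,j)$. For $0\le k<\nu$, let $\cS_k$ be the cell of $\pi_k$ containing $i$ and $j$. By \textbf{Lemma \ref{lem_leader}}, $\cS_0\subseteq\cF$. Condition (b) of \textbf{Theorem \ref{thm_order}} depends on the cell but not on $k$. A cell that is not split in one step is therefore never split. Hence $\cS_0\supsetneq\cdots\supsetneq\cS_{\nu-1}\supseteq\{i,j\}$, which gives \eqref{eq_b1}.

Let the weights be independent from now on. We claim that if $v$ is an entry node of a cell $\cS$ of $\pi_k$, then the cell of $v$ in $\pi_{k+1}$ is a topological cluster. Indeed, $\cS\subseteq\cF$, and $e_v$ is a column of $K(\cS)$. Extend the nonzero vector $\psi=(L^0_{\cS\cS})^{-1}e_v\ge0$ by zero outside $\cS$, and let $\cT\subseteq\cS$ be the set where it is largest. At each node of $\cS\backslash\{v\}$, $\psi$ equals a weighted average of its values at the neighbors. So no node other than $v$ is an entry node of $\cT$. Since $\cT$ contains no LSCC, it has an entry node. Thus $v\in\cT$ and $\rho(\cT)=1$. By condition (c), the cell of $v$ in $\pi_{k+1}$ lies in $\cT$, and the claim follows from \textbf{Theorem \ref{thm_main}}.

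Next, the cell of any node $v$ in $\pi_{d_v}$ is a topological cluster. For $d_v=0$ this is \textbf{Lemma \ref{lem_leader}}. If $d_v=k+1$, take a neighbor $l$ with $d_l=k$. By induction, the cell of $l$ in $\pi_k$ is a topological cluster. Either it contains $v$, or $v$ is an entry node of its own cell and the claim applies. This proves $\nu\le\min\{d_i,d_j\}$.

No $\cS_k$ lies in a topological cluster, so each has at least two entry nodes. By the claim, they do not belong to $\cS_{k+1}$ when $k+1<\nu$. Hence $2\nu\le|\cF|$.

Finally, each weight occurs in only one row of $L$. By Cramer's rule, $(\det L_{\cF\cF})(h_i-h_j)$ is affine in each weight separately. We can thus write it as
\begin{align*}
\sum_{\cJ}P_{\cJ}\prod_{c\in\cJ}(w_c-w_c^0),
\end{align*}
where $\cJ$ ranges over sets of edges and each $P_{\cJ}$ is a constant row vector. The determinant does not vanish for $w>0$, so $\nu$ is the least $|\cJ|$ with $P_{\cJ}\ne0$. If fewer than $\nu$ weights change, every term is zero. If exactly the weights in such a smallest $\cJ$ change, exactly one term is nonzero.
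\end{proof}

Both \eqref{eq_b1} and \eqref{eq_b2} are attained, as shown in Section~\ref{sec_ex}.

\subsection{Clusters under switching gains}
Fix a box $\cW=\prod_c[\underline w_c,\overline w_c]$ with $0<\underline w_c<\overline w_c<\infty$. A \emph{signal} is a piecewise constant function $w(t)\in\cW$ with finitely many jumps on each bounded interval.

\begin{definition}[Persistent cluster]
A persistent cluster of \eqref{eq_net} is a maximal set in which any two nodes satisfy $x_i(t)-x_j(t)\to0$ for every signal and every initial state.
\end{definition}

Condition (R2) asks the rows of the cut matrix to be proportional. Under switching they must be equal, which is a channelwise form of the common influence condition used in \cite{han}.

\begin{theorem}\label{thm_switch}
For network \eqref{eq_net} and any such box $\cW$, a set $\cS$ is a persistent cluster if and only if it is maximal among the sets for which $\rho(\cS)=1$ and all rows of $K(\cS)$ are equal.
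\end{theorem}

\begin{proof}
Persistent clusters are equivalence classes. It suffices to show that a set with the two properties lies in one class, and that every class has them.

(Sufficiency) Under (R1), $\cS$ evolves autonomously and has a spanning tree, so \textbf{Lemma \ref{lem_moreau}} applies. Under (R2), the common row of $K(\cS)$ is nonzero, and
\begin{align*}
\dot x_{\cS}=-\tilde L(t)x_{\cS}-\kappa(t)x_{\cS}+f(t)\mathbf{1}.
\end{align*}
Here $\tilde L$ is the Laplacian of the induced subgraph, $f$ and $\kappa$ are scalar, and $\kappa(t)\ge\kappa_0>0$. Let $\dot\xi=-\kappa\xi+f$ and $z=x_{\cS}-\xi\mathbf{1}$. Then $\dot z=-(\tilde L+\kappa I)z$. A Laplacian flow does not increase the maximum norm, so $\|z(t)\|_\infty\le e^{-\kappa_0t}\|z(0)\|_\infty$.

(Necessity) Fix $w^0\in\cW$, and let $\mathcal{X}$ be the set of states that signals can reach in finite time from $\ker L(w^0)$. We first show that $i$ and $j$ lie in one persistent cluster if and only if $x_i=x_j$ for all $x\in\mathcal{X}$.

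Under any signal, the LSCCs converge to some values $u$ by \textbf{Lemma \ref{lem_moreau}}. The same lemma, with all LSCCs merged into one leader of value zero, shows that $\dot z=-L_{\cF\cF}(w(t))z$ is uniformly exponentially stable. Hence every solution is asymptotic to the one that starts at $H(w^0)u$, which stays in $\mathcal{X}$. This proves the ``if'' part. Conversely, suppose that a finite piece of signal steers $\bar x\in\ker L(w^0)$ to a state with $x_i\ne x_j$. Along solutions from $\bar x$, the values on the LSCCs never change. Holding $w^0$ long enough thus brings the state arbitrarily close to $\bar x$ again. Alternating the piece with such intervals gives $\limsup|x_i(t)-x_j(t)|>0$.

Now let $\cS$ be a persistent cluster and $i,j\in\cS$. For $x\in\mathcal{X}$ and $w\in\cW$, the state $e^{-L(w)t}x$ stays in $\mathcal{X}$ for $t\ge0$. Comparing the derivatives of its entries $i$ and $j$ at $t=0$ gives
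\begin{align*}
\sum_cw_c\,(b_{ic}-b_{jc})(x_{s(c)}-x_i)=0 .
\end{align*}
Since $\cW$ has interior points, the coefficient of each $w_c$ is zero. For $c\in\partial\cS$, some $x\in\mathcal{X}$ has $x_{s(c)}\ne x_i$, so $b_{ic}=b_{jc}$. The rows of $K(\cS)$ are therefore equal. If they are nonzero, every node of $\cS$ is an entry node, and (R2) holds. If they are zero, $\cS$ contains an LSCC. It cannot contain two, whose values are unrelated, so (R1) holds.
\end{proof}

\begin{remark}
For independent weights, equal nonzero rows force $|\cS|=1$. The topological clusters without an entry node, called leader topological clusters in \cite{ma}, are then persistent. All others break into single nodes, however small the box $\cW$ is.
\end{remark}

\section{Topological Clustering Algorithm}\label{sec_alg}
\textbf{Theorem \ref{thm_order}} allows us to find the maximal sets of cut rank one without a search over subsets or paths. The procedure is given in \textbf{Algorithm \ref{alg}}. If only the topological clusters are wanted, one may take $w^0=\mathbf{1}$.

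\begin{algorithm}
\caption{Topological clusters and splitting orders}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input}: profiles $B$, senders $s$, nominal gains $w^0>0$
\State Find the LSCCs and compute $H(w^0)$ and $\Gamma$
\State Form $\pi_0$ by grouping equal rows of $H(w^0)$, and set $k=0$
\Repeat
\State Form $\pi_{k+1}$ by splitting each cell $\cS$ of $\pi_k$ according to the vectors $[\Gamma_{ic}]_{c\in\partial\cS}$, $i\in\cS$
\State $k\gets k+1$
\Until{$\pi_k=\pi_{k-1}$}
\State \textbf{Output}: $\pi_0,\ldots,\pi_k$
\end{algorithmic}
\end{algorithm}

\begin{theorem}
For network \eqref{eq_net}, the last partition returned by \textbf{Algorithm \ref{alg}} consists of the topological clusters. For nodes in different topological clusters, $\nu(i,j)$ is the first $k$ for which $\pi_k$ separates them. The algorithm needs $O(N^3+N^2q)$ exact arithmetic operations and comparisons.
\end{theorem}

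\begin{proof}
By \textbf{Theorem \ref{thm_order}}, the computed partitions are the $\pi_k$, and the sequence is constant once two consecutive terms agree. This proves the first two assertions. One matrix inversion and two products give $H(w^0)$ and $\Gamma$ within the stated cost. Sort each of their columns once and replace the entries by integer labels in $\{1,\ldots,N\}$, equal entries receiving equal labels. In each round, mask the entries $(i,c)$ for which $s(c)$ lies in the cell of $i$, attach the cell label to each row, and group equal rows by radix sort. A round takes $O(N(q+1))$ operations, and there are at most $N$ rounds.
\end{proof}

For independent weights, the last partition alone can already be found in polynomial time by the method of \cite{engelen}. \textbf{Algorithm \ref{alg}} adds shared gains and the splitting orders.

\section{Examples}\label{sec_ex}
\subsection{Comparison with existing works}
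Let nodes $1$ and $2$ be leaders, and let the other neighbor sets be
\begin{align*}
\mathcal{N}_3=\mathcal{N}_4=\{1,6\},\quad
\mathcal{N}_5=\{3,4\},\quad
\mathcal{N}_6=\{2,5\}.
\end{align*}
The set $\cS=\{3,4,5\}$ has no spanning tree and has two entry nodes, so it violates both (C1) and (C2). With node gains it satisfies (R2), because both entry nodes have the outside neighbors $1$ and $6$. If $x_1<x_2$, the steady state satisfies $x_1<x_3=x_4=x_5<x_6<x_2$. Hence $\cS$ is a topological cluster. By \textbf{Theorem \ref{thm_switch}}, its persistent clusters are $\{3,4\}$ and $\{5\}$.

With independent weights and $w^0=\mathbf{1}$, $\cS$ is still a cell of $\pi_0$. However, $(L^0_{\cS\cS})^{-1}K(\cS)$ has the column $[1/2\;\;0\;\;1/4]^T$, so $\cS$ splits into single nodes at first order.

\subsection{Sharpness for independent weights}
Take layers $0,\ldots,n$ of two nodes each, with all four edges from each layer to the next, and let $w^0=\mathbf{1}$. Let $p_k$ and $p'_k$ be the fractions of their incoming weight that the two nodes of layer $k$ give to the first node of layer $k-1$. The steady-state difference in layer $n$ equals the difference of the two leaders times $\prod_{k=1}^n(p_k-p'_k)$. Each factor has order one. The two nodes of layer $n$ therefore have $\nu(i,j)=n=d_i=d_j=|\cF|/2$, and \eqref{eq_b2} is attained.

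\subsection{Sharpness for shared gains}
Take two leaders and $\cF=\{1,\ldots,n\}$ with $n\ge2$. We list the profiles as functions of $i\in\cF$. The first leader sends one channel with profile $1$. The second sends two, with profiles $i$ and $n+1-i$. These three channels have nominal gain one. Each node $l\le n-2$ sends one channel with profile $\max\{i-l-1,0\}$ and nominal gain $L^0_{ll}$. This is well defined, since $L^0_{ll}$ involves only the gains of the leaders and of nodes before $l$.

Every $i\in\cF$ has $h_i(w^0)=[1\;\;n+1]/(n+2)$, so $\cF$ is a cell of $\pi_0$. Suppose that $\cS=\{k+1,\ldots,n\}$ is a cell of $\pi_k$, where $k\le n-2$. The columns of $K(\cS)$ span the two-dimensional space of affine functions of $i$ on $\cS$. This space contains $L^0_{\cS\cS}\mathbf{1}$ by \eqref{eq_block}. It also contains $L^0_{\cS\cS}e_{k+1}$, whose entries are $L^0_{k+1,k+1}(k+2-i)$. The column space of $(L^0_{\cS\cS})^{-1}K(\cS)$ is thus spanned by $\mathbf{1}$ and $e_{k+1}$. By \textbf{Theorem \ref{thm_order}}, $\cS$ splits into $\{k+1\}$ and $\{k+2,\ldots,n\}$.

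By induction, $\nu(n-1,n)=n-1$, and \eqref{eq_b1} is attained. Here $d_i=1$ for all $i\in\cF$, so \eqref{eq_b2} does not extend to shared gains.

\section{Conclusion}\label{sec_con}
We characterized the topological clusters of single-integrator networks in which edges with a common starting node may share a gain. They are the maximal sets of cut rank one, and cut ranks give the generic dimension of the steady states on every node set. A polynomial-time refinement leads from the clusters at any nominal gains to the topological clusters and records the exact order of each split. Under switching gains, proportional rows of the cut matrix must be replaced by equal rows. Gains shared by different senders require a different condition, which we leave open.

\end{document}
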